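# A Short Convergence Analysis of an SQP Algorithm with Incomplete Solution of the Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Murray and Prieto for a sequential quadratic programming (SQP) algorithm that stops each subproblem early and uses an augmented Lagrangian merit function. The key observation is that updates of the penalty parameter add only a finite total amount to the merit function.

We use their assumptions: smoothness, an objective bounded below near the feasible set, no KKT points at infinity, nondegeneracy, suitably feasible subproblems, bounded multiplier estimates, and bounded, uniformly positive definite Hessian approximations. We also make explicit two properties that their proof takes for granted. Resetting the slack variables must eventually not increase the merit function, and short search directions must imply small constraint violations. Under these hypotheses the whole sequence of iterates converges to one KKT point. Examples show that the theorem is false if either property is omitted.

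## 1. Introduction

Consider the nonlinear program

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad F(x)\qquad\text{s.t.}\quad c(x)\ge0, \tag{NP}
$$

with $F:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. A feasible point $x^*$ is *stationary* if, for some $\lambda^*\in\mathbb R^m$,

$$
\nabla F(x^*)=\nabla c(x^*)^T\lambda^*,\qquad \lambda_j^*c_j(x^*)=0,\quad j=1,\dots,m. \tag{1.1}
$$

It is a *KKT point* if this holds with $\lambda^*\ge0$.

An SQP method obtains each search direction from a quadratic program (QP). Murray and Prieto [MP93] proposed an algorithm, ETSQP, that needs only a stationary point of the QP. Their main result, Theorem 3.1 of [MP93], states that the iterates converge to a KKT point of NP. Neither the iterates nor the penalty parameter $\rho$ is assumed bounded.

Their proof first confines the iterates to a compact set. It then uses an error bound near KKT points to control $\rho$ between successive updates, and hence to bound the curvature of the merit function and the steplength even when $\rho\to\infty$. These steps are Lemmas 3.4, 3.8 and 3.10–3.13 of [MP93].

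We avoid this chain of estimates. An update of $\rho$ raises the merit function by $O(1/\rho)$ and at least doubles $\rho$, so the rises are summable. It follows that the steps taken along directions that are not short have finite total length. Short directions occur only near KKT points, which are isolated, so the iterates cannot keep moving towards and away from such a point. A uniform bound on the steplength is needed only in the easy case where $\rho$ is eventually constant and the iterates are bounded.

One qualification is necessary. The proof in [MP93] uses two assertions, called **T1** and **T2** below, that do not follow from its listed assumptions. Without them the literal statement of the theorem is false, so we include them as hypotheses. The first holds if $\rho$ is ever positive. The second holds if the constraint Jacobians are bounded along the iterates. We do not treat the rate of convergence or other merit functions.

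### Earlier work

The merit function is due to Gill, Murray, Saunders and Wright [GMSW86] and is related to that of Schittkowski [Sch81]. The analysis in [GMSW86] assumes exact QP solutions and iterates in a compact set. Compactness is also assumed in the later adaptation by Torrisi et al. [TGSM16]. The closest work to ours is Prieto's thesis [Pr89] and [MP93]. All our references to [MP93] are to the 1993 report.

Several ingredients are borrowed, and are proved again here.

- Lemmas 3.1 and 3.2 are essentially Lemmas 3.3 and 3.9 of [MP93], and the case distinction in our Lemma 3.7 comes from its Lemma 3.7.
- Lemma 3.3 is standard linesearch theory, and Lemma 3.8 is classical [FM68].
- Summable perturbations of a descent inequality are a familiar device. For example, [TA26] uses them for penalty parameters of bounded total variation.
- Lemma 3.6 is a constrained form of the principle that a lower bound and the Palais–Smale condition imply coercivity [CLW90]. Its proof uses McShane's penalty argument [McS73].
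- The final step combines the path-length argument of trust-region theory [CGT00] with the isolated limit point argument of Ostrowski [Ost66] and Moré and Sorensen [MS83].

Our contribution is the summability of the rises for unbounded $\rho$, the resulting proof, and the two examples.

Section 2 states the algorithm. Section 3 proves convergence of the iterates and then of the multiplier estimates. Section 4 shows that **T1** and **T2** cannot be dropped.

## 2. Description of the algorithm

Write $g_k=\nabla F(x_k)$, $c_k=c(x_k)$ and $A_k=\nabla c(x_k)$, and let $a_j^T$ be the $j$-th row of $A_k$. Norms are Euclidean, $e$ is the vector of ones, and $v^-=\max(0,-v)$ componentwise. The subscript $k$ is omitted when only one iteration is involved.

The merit function is

$$
L_A(x,\lambda,s,\rho)=F(x)-\lambda^T(c(x)-s)+\tfrac12\rho\|c(x)-s\|^2, \tag{2.1}
$$

and the subproblem at $x_k$ is

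$$
\underset{p}{\text{minimize}}\quad \psi_k(p)\equiv g_k^Tp+\tfrac12p^TH_kp\qquad\text{s.t.}\quad c_k+A_kp\ge0. \tag{2.2}
$$

### The algorithm

Choose $x_0$, $\lambda_0$, $\rho_{-1}\ge0$ and $0<\sigma<\eta<1$. Choose positive constants $\beta_\rho,\beta_c,\beta_\mu$ with $c(x_0)\ge-\beta_ce$ and $\|\lambda_0\|\le\beta_\mu$. Iteration $k$ of **ETSQP** is as follows.

1. Compute a feasible point $p_k$ of (2.2) as described below, and a multiplier estimate $\mu_k$. Stop if $p_k=0$.

2. Reset the slack variables and form the residual:
$$
s_k=\begin{cases}\max(0,c_k)&\text{if }\rho_{k-1}=0,\\ \max(0,c_k-\lambda_k/\rho_{k-1})&\text{otherwise,}\end{cases}\qquad r_k=c_k-s_k. \tag{2.3}
$$

3. With $\xi_k=\mu_k-\lambda_k$ and $q_k=c_k+A_kp_k-s_k$, define
$$
\phi_k(\alpha;\rho)=L_A(x_k+\alpha p_k,\ \lambda_k+\alpha\xi_k,\ s_k+\alpha q_k,\ \rho).
$$
Set $\rho_k=\rho_{k-1}$ if the inequality
$$
\phi_k'(0;\rho)\le-\tfrac12p_k^TH_kp_k \tag{2.4}
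$$
holds for $\rho=\rho_{k-1}$. Otherwise set
$$
\rho_k=\max\Big(2\rho_{k-1},\ \frac{\omega_k}{\|r_k\|^2},\ \beta_\rho\Big),\qquad\text{where}\quad \omega_k\equiv\psi_k(p_k)+(2\lambda_k-\mu_k)^Tr_k. \tag{2.5}
$$
Write $\phi_k(\alpha)$ for $\phi_k(\alpha;\rho_k)$.

4. Take $\alpha=1$ if this value satisfies
$$
\phi_k(\alpha)\le\phi_k(0)+\sigma\alpha\phi_k'(0). \tag{2.6}
$$
Otherwise choose $\alpha\in(0,1)$ satisfying (2.6) and
$$
\phi_k'(\alpha)\ge\eta\phi_k'(0). \tag{2.7}
$$
Then halve $\alpha$ as often as needed to satisfy both (2.6) and
$$
c(x_k+\alpha p_k)\ge-\beta_ce. \tag{2.8}
$$
Call the result $\alpha_k$.

5. Set $x_{k+1}=x_k+\alpha_kp_k$ and $\lambda_{k+1}=\lambda_k+\alpha_k\xi_k$.

### The definition of the search direction

The inner iteration starts at a feasible point $u_0$ of (2.2) such that

$$
\|u_0\|\le\beta_p\|c^-\|,\qquad g^Tu_0\le\beta_p\|c^-\|. \tag{2.9}
$$

It takes at most $N$ feasible descent steps, where $N$ is independent of $k$. No step passes the minimizer of $\psi$ along its line, that is,

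$$
\nabla\psi(u_i)^T(u_i-u_{i-1})\le0. \tag{2.10}
$$

It ends at a stationary point $\tilde p$ of the QP, with multipliers $\pi$:

$$
g+H\tilde p=A^T\pi,\qquad \pi_j(c_j+a_j^T\tilde p)=0,\quad j=1,\dots,m. \tag{2.11}
$$

Algorithm SD of [MP93] has this form with $N=m+1$, since each step but the last adds an active constraint. Stopping at a later stationary point is also allowed.

If $\pi\ge0$, then $p=\tilde p$. Otherwise, as required in (2.22) of [MP93], a unit vector $d$ is chosen with

$$
a_j^Td\ge0\ \text{ for every } j \text{ active at }\tilde p,\qquad (g+H\tilde p)^Td\le\beta_b\min_j\pi_j, \tag{2.12}
$$

where $\beta_b>0$ is fixed. Let $\gamma=\min(\bar\gamma,\hat\gamma,\gamma_M)$. Here $\bar\gamma$ is the largest feasible step from $\tilde p$ along $d$, $\hat\gamma=-(g+H\tilde p)^Td/d^THd$, and $\gamma_M>0$ is fixed. All three are positive. Then $p$ is the longer of $\tilde p$ and $\tilde p+\gamma d$, with $p=\tilde p$ in a tie.

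The step along $d$ also satisfies (2.10). Putting $\gamma=0$ when $\pi\ge0$, we have in every case

$$
\|\tilde p\|\le\|p\|,\qquad \gamma\le2\|p\|. \tag{2.13}
$$

### Multiplier estimates and second-order information

We require the following conditions for all $k$.

**MC1.** $\|\mu_k\|\le\beta_\mu$.

**HC.** $H_k$ is symmetric, with eigenvalues in a fixed interval $[\beta_{svH},\beta_{lvH}]\subset(0,\infty)$.

Since $\lambda_{k+1}$ is a convex combination of $\lambda_k$ and $\mu_k$, we have $\|\lambda_k\|\le\beta_\mu$. By (2.8), every iterate satisfies $c_k\ge-\beta_ce$. The complementarity condition MC2 of [MP93] is not needed.

## 3. Global convergence results

The proof has four parts.

- Lemmas 3.1–3.3 give estimates for a single iteration.
- Lemmas 3.4 and 3.5 show that $\sum\alpha_k\|p_k\|^2<\infty$ and $\liminf\|p_k\|=0$.
- Lemmas 3.6–3.8 show that short directions occur only near KKT points, and that these points are isolated.
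- Theorem 3.1 combines these facts.

### Assumptions

Following [MP93], a *stationary point at infinity* is a sequence $(y_i,\nu_i)$ with $\|y_i\|\to\infty$ or $\|\nu_i\|\to\infty$, and

$$
c^-(y_i)\to0,\qquad \nabla c(y_i)^T\nu_i-\nabla F(y_i)\to0,\qquad \nu_i^Tc(y_i)\to0. \tag{3.1}
$$

It is a *KKT point at infinity* if also $\nu_i^-\to0$. The assumptions of [MP93] are these.

**A1.** $F$ is bounded below on $\Omega=\{x: c(x)\ge-\beta_ce\}$.

**A2.** NP has no KKT point at infinity.

**A3.** $F$ and $c$ are twice continuously differentiable, so they and their first two derivatives are bounded on compact sets.

**A4.** At each KKT point the gradients of the active constraints are linearly independent.

**A5.** For a fixed $\beta_p>0$, each subproblem has a feasible point satisfying (2.9).

**A6.** Stationary points, finite or at infinity, are strictly complementary. That is, no index $j$ has $c_j(x^*)=\lambda_j^*=0$ in (1.1). At infinity, no index $j$ has both $c_j(y_i)\to0$ and $(\nu_i)_j\to0$.

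**A7.** At each KKT point the reduced Hessian of the Lagrangian is nonsingular.

The two further properties used in [MP93] are as follows.

**T1.** For all large $k$, $\ L_A(x_{k+1},\lambda_{k+1},s_{k+1},\rho_k)\le\phi_k(\alpha_k)$.

**T2.** Along any subsequence on which $p_k\to0$, also $c_k^-\to0$.

Property **T1** is asserted in the proof of Theorem 3.1 of [MP93]. It holds as soon as some $\rho_k$ is positive, and in particular if $\rho_{-1}>0$. Indeed, for $\rho_k>0$ the vector $s_{k+1}$ minimizes $L_A(x_{k+1},\lambda_{k+1},\cdot,\rho_k)$ over $s\ge0$, and

$$
s_k+\alpha_kq_k=(1-\alpha_k)s_k+\alpha_k(c_k+A_kp_k)\ge0 .
$$

Property **T2** is asserted in the proof of Lemma 3.2 of [MP93]. It holds if $\{A_k\}$ is bounded, because $\|c_k^-\|\le\|A_kp_k\|$. It also holds whenever the iterates converge to a KKT point, so it excludes no run for which the theorem's conclusion is true.

All these hypotheses, with **MC1** and **HC**, are in force throughout this section.

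### Existence of the iterates

**Lemma 3.1.** *There are constants $\beta_1,\beta_2>0$ such that, for all $k$,*

$$
\psi_k(p_k)+\beta_1\|p_k\|^2\le\beta_2\|c_k^-\|. \tag{3.2}
$$

*Proof.* Let $u_0,\dots,u_l=p$, with $l\le N+1$, be the inner iterates. Expanding $\psi$ about $u_i$ and using (2.10) gives

$$
\psi(u_{i-1})-\psi(u_i)\ge\tfrac12\beta_{svH}\|u_i-u_{i-1}\|^2 .
$$

By the Cauchy–Schwarz inequality, $\|p\|^2\le(N+2)\big(\|u_0\|^2+\sum_i\|u_i-u_{i-1}\|^2\big)$. Summing over $i$ and using (2.9), we obtain

$$
\psi(p)+\frac{\beta_{svH}}{2(N+2)}\|p\|^2\le\psi(u_0)+\tfrac12\beta_{svH}\|u_0\|^2\le\beta_p\|c^-\|+\beta_{lvH}\beta_p^2\|c^-\|^2 .
$$

The result follows from $\|c^-\|\le\sqrt m\,\beta_c$. ∎

**Lemma 3.2.** *The update (2.5) is well defined, and $\phi_k'(0)\le-\frac12\beta_{svH}\|p_k\|^2$ for all $k$. There is a constant $\beta_3$ such that at every increase of $\rho$, except possibly the first,*

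$$
\rho_k\|r_k\|\le2\beta_3,\qquad \rho_k\|p_k\|^2\le2\beta_3^2/\beta_1. \tag{3.3}
$$

*Proof.* Since $Ap-q=-r$, differentiating (2.1) gives

$$
\phi'(0;\rho)=g^Tp+(2\lambda-\mu)^Tr-\rho\|r\|^2 .
$$

Hence (2.4) is equivalent to $\omega\le\rho\|r\|^2$. Also $\|c^-\|\le\|r\|$, because $s\ge0$. With $\beta_3=\beta_2+3\beta_\mu$, Lemma 3.1 gives

$$
\omega+\beta_1\|p\|^2\le\beta_3\|r\|. \tag{3.4}
$$

At an increase, $\omega>\rho_{k-1}\|r\|^2\ge0$. By (3.4), $r\ne0$ and $\beta_1\|p\|^2\le\beta_3\|r\|$. Thus (2.5) is defined, and (2.4) holds for $\rho_k$.

If there has been an earlier increase, then $\beta_\rho\le\rho_{k-1}<\omega/\|r\|^2$. Therefore $\rho_k\le2\omega/\|r\|^2\le2\beta_3/\|r\|$, and both bounds in (3.3) follow. ∎

**Lemma 3.3.** *Let $p_k\ne0$. Let $M>0$ bound $|\phi_k''(\alpha)|$ and every $|p_k^T\nabla^2c_j(x_k+\alpha p_k)p_k|$ for $\alpha\in[0,1]$. Then Step 4 is well defined and $\alpha_k\ge\tau/2$, where*

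$$
\tau=\min\big(1,\ (1-\eta)|\phi_k'(0)|/M,\ \beta_c/M\big).
$$

*Proof.* Suppose (2.6) fails at $\alpha=1$. The function $\phi(\alpha)-\phi(0)-\sigma\alpha\phi'(0)$ vanishes at $0$, has negative slope there, and is positive at $1$. Its minimizer on $[0,1]$ is therefore interior. That point satisfies (2.6) and $\phi'(\alpha)=\sigma\phi'(0)$, and hence (2.7).

Now let $0<\alpha<\tau$. Then $\phi'(\alpha)\le\phi'(0)+M\alpha<\eta\phi'(0)$. So (2.7) fails and, by integration, (2.6) holds. Condition (2.8) also holds, since $Ap\ge-c$ gives

$$
c(x+\alpha p)\ge(1-\alpha)c-\tfrac12M\alpha^2e\ge-(1-\alpha)\beta_ce-\alpha\beta_ce=-\beta_ce .
$$

Thus the halving starts at a value at least $\tau$ and rejects no value below $\tau$. ∎

In Lemmas 3.4, 3.5 and 3.7 the algorithm is assumed not to terminate.

### Descent of the merit function

**Lemma 3.4.** *The sequence $\{F(x_k)\}$ is bounded above, and*

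$$
\sum_k\alpha_k\|p_k\|^2<\infty. \tag{3.5}
$$

*Proof.* Put $\Phi_k=\phi_k(0)$. By (2.6), Lemma 3.2 and **T1**, for all large $k$,

$$
\Phi_{k+1}\le\Phi_k-\tfrac12\sigma\beta_{svH}\,\alpha_k\|p_k\|^2+\tfrac12(\rho_{k+1}-\rho_k)\|r_{k+1}\|^2. \tag{3.6}
$$

The last term vanishes unless $\rho$ increases. By (3.3), at each increase after the first it is at most $2\beta_3^2/\rho_{k+1}$. Each increase at least doubles $\rho$, so these terms have a finite sum. In particular, $\{\Phi_k\}$ is bounded above.

Next, $\Phi_k\ge F(x_k)-C$ for some constant $C$. If $\rho_k>0$, completing the square gives $\Phi_k\ge F(x_k)-\beta_\mu^2/(2\rho_k)$, and $\rho_k$ is nondecreasing. If $\rho_k=0$, then $r_k=-c_k^-$, so $\Phi_k\ge F(x_k)-\sqrt m\,\beta_\mu\beta_c$.

Hence $\{F(x_k)\}$ is bounded above, and by **A1** $\{\Phi_k\}$ is bounded below. Summing (3.6) gives (3.5). ∎

We will use the following consequence twice. For any set of indices $\mathcal K$ on which $\|p_k\|\ge\epsilon>0$,

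$$
\sum_{k\in\mathcal K}\|x_{k+1}-x_k\|\le\frac1\epsilon\sum_k\alpha_k\|p_k\|^2<\infty. \tag{3.7}
$$

**Lemma 3.5.** $\liminf_{k\to\infty}\|p_k\|=0$.

*Proof.* If $\rho$ increases infinitely often, then $\rho_k\to\infty$ and the result follows from (3.3).

Otherwise $\rho_k$ is eventually constant. Suppose that $\|p_k\|\ge\epsilon>0$ for all large $k$. By (3.7), $\{x_k\}$ is bounded. Then $\{p_k\}$ is bounded, because (3.2) gives $\beta_1\|p_k\|^2\le\beta_2\|c_k^-\|+\|g_k\|\|p_k\|$. It follows that $s_k$ and $q_k$ are bounded, as are $\lambda_k$ and $\xi_k$.

A single constant $M$ therefore serves in Lemma 3.3 for all $k$. Since $|\phi_k'(0)|\ge\frac12\beta_{svH}\epsilon^2$ for large $k$, the steplengths are bounded away from zero. This contradicts (3.5). ∎

### Short search directions

The next lemma concerns the problem alone.

**Lemma 3.6.** *Any sequence of points along which $c^-\to0$ and $F$ is bounded above is bounded.*

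*Proof.* Suppose not, and define

$$
\ell=\lim_{i\to\infty}\ \inf\{F(z):\ \|z\|\ge i,\ \|c^-(z)\|\le1/i\}.
$$

The infima are nondecreasing in $i$. They are bounded above by supposition and, for large $i$, bounded below by **A1**. So $\ell$ is finite. Choose $z_i$ in the $i$-th set with $F(z_i)\to\ell$.

For large $i$ we have $z_i\in\Omega$, and by **A1** the function

$$
P_i(y)=F(y)+i\|c^-(y)\|^2+\|y-z_i\|^2
$$

has a minimizer $y_i$ on the closed set $\Omega$. Moreover, $P_i(y_i)\le P_i(z_i)\to\ell$. By **A1** again, $y_i-z_i$ is bounded and $c^-(y_i)\to0$. Hence $\|y_i\|\to\infty$, and the definition of $\ell$ gives $\liminf F(y_i)\ge\ell$. The last two terms of $P_i(y_i)$ must therefore tend to zero.

For large $i$, $y_i$ is interior to $\Omega$, so $\nabla P_i(y_i)=0$. With $\nu_i=2i\,c^-(y_i)\ge0$, we obtain

$$
\nabla c(y_i)^T\nu_i-\nabla F(y_i)=2(y_i-z_i)\to0,\qquad \nu_i^Tc(y_i)=-2i\|c^-(y_i)\|^2\to0 .
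$$

This is a KKT point at infinity, contrary to **A2**. ∎

**Lemma 3.7.** *Suppose $p_k\to0$ along a subsequence. Along that subsequence, $\{x_k\}$ is bounded, $\pi_k\ge0$ for large $k$, and every limit point of $\{x_k\}$ is a KKT point.*

*Proof.* We work within the subsequence. By **T2** and Lemmas 3.4 and 3.6, $\{x_k\}$ is bounded, and hence so are $\{g_k\}$ and $\{A_k\}$. By (2.13), $\tilde p_k\to0$. Then (2.11) gives

$$
A_k^T\pi_k-g_k=H_k\tilde p_k\to0,\qquad \pi_k^Tc_k=-(g_k+H_k\tilde p_k)^T\tilde p_k\to0 .
$$

So any subsequence on which $\|\pi_k\|\to\infty$ is a stationary point at infinity. Also, by (2.11), any finite limit point of $(x_k,\pi_k)$ is a stationary point with its multipliers. By **A6**, there is therefore no index $j$ for which $c_j(x_k)$ and $(\pi_k)_j$ both tend to zero along a further subsequence.

Suppose $\pi_k\not\ge0$ infinitely often. Since $\gamma_k\to0$ by (2.13), one of the following cases holds for each large such $k$.

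- $\gamma=\bar\gamma$. The constraint $j$ that blocks the step has $a_j^Td<0$, so it is inactive at $\tilde p$ by (2.12). Thus $\pi_j=0$ and $c_j=-a_j^T(\tilde p+\gamma d)$.
- $\gamma=\hat\gamma$. Let $\pi_j<0$ be the smallest multiplier. Then $c_j=-a_j^T\tilde p$ by (2.11), and $|\pi_j|\le\beta_{lvH}\gamma/\beta_b$ by (2.12).

In both cases $|c_j(x_k)|+|(\pi_k)_j|=O(\|p_k\|)$. Some index $j$ occurs infinitely often, which is a contradiction.

Hence $\pi_k\ge0$ for large $k$. By **A2**, $\{\pi_k\}$ is bounded, and so every limit point of $\{x_k\}$ is a KKT point. ∎

**Lemma 3.8.** *Every KKT point has a neighborhood containing no other KKT point.*

*Proof.* Let $x^*$ be a KKT point with multipliers $\lambda^*$ and active set $J$. Let $y_i\to x^*$ be KKT points with multipliers $\nu_i$. For large $i$, $\nu_i$ vanishes outside $J$, so **A4** gives $\nu_i\to\lambda^*$. By **A6**, $(\nu_i)_J>0$ for large $i$, and hence $c_J(y_i)=0$. Thus $(y_i,(\nu_i)_J)$ is a zero of

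$$
G(x,\nu)=\big(\nabla F(x)-\nabla c_J(x)^T\nu,\ c_J(x)\big).
$$

By **A4** and **A7**, the Jacobian of $G$ at its zero $(x^*,\lambda_J^*)$ is nonsingular. The inverse function theorem gives $y_i=x^*$ for large $i$. ∎

### Convergence of the iterates

**Theorem 3.1.** *Assume **A1**–**A7**, **MC1**, **HC**, **T1** and **T2**. Then Algorithm ETSQP either stops at a KKT point of NP or generates a sequence $\{x_k\}$ that converges to a single KKT point.*

*Proof.* If $p_k=0$, then $\tilde p_k=0$ and $\gamma_k=0$ by (2.13). Hence $\pi_k\ge0$, and (2.11) shows that $x_k$ is a KKT point.

Suppose the algorithm does not stop. By Lemmas 3.5 and 3.7, some KKT point $x^*$ is a limit point of $\{x_k\}$. By Lemma 3.8, for every sufficiently small $\delta>0$ the closed shell

$$
S=\{x:\ \delta\le\|x-x^*\|\le3\delta\}
$$

contains no KKT point. By Lemma 3.7, $\|p_k\|$ is bounded away from zero over the indices with $x_k\in S$. By (3.7), the steps that start in $S$ have finite total length. Also, $\|x_{k+1}-x_k\|^2\le\alpha_k\|p_k\|^2\to0$.

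We can therefore choose $K$ with $\|x_K-x^*\|<\delta$ such that, from iteration $K$ on, each step is shorter than $\delta$ and the steps starting in $S$ have total length less than $\delta$.

Suppose some later iterate is farther than $3\delta$ from $x^*$, and let $x_l$ be the first. Let $x_i$, with $K\le i<l$, be the last iterate before it that satisfies $\|x_i-x^*\|<\delta$. The iterates strictly between them lie in $S$, so

$$
\|x_l-x^*\|\le\|x_i-x^*\|+\|x_{i+1}-x_i\|+\sum_{k=i+1}^{l-1}\|x_{k+1}-x_k\|<3\delta,
$$

a contradiction. Thus $\|x_k-x^*\|\le3\delta$ for all $k\ge K$. Since $\delta$ can be taken arbitrarily small, $x_k\to x^*$. ∎

### Convergence of the multiplier estimates

Theorem 3.2 of [MP93] also has a short proof. Its hypothesis $\|\mu_k-\lambda^*\|=O(\|x_k-x^*\|)$ can be weakened to $\mu_k\to\lambda^*$.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, suppose the algorithm does not stop. Let $x^*$ be the limit of the iterates and $\lambda^*$ its multiplier vector. Then $p_k\to0$ and $\sum_k\alpha_k=\infty$. If $\mu_k\to\lambda^*$, then $\lambda_k\to\lambda^*$.*

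*Proof.* By (3.2), $\{p_k\}$ is bounded, and any limit point $p$ satisfies $\nabla F(x^*)^Tp+\beta_1\|p\|^2\le0$. Feasibility in (2.2) and (1.1) give

$$
\nabla F(x^*)^Tp=\lambda^{*T}\big(c(x^*)+\nabla c(x^*)p\big)\ge0 .
$$

Hence $p=0$, and so $p_k\to0$.

Let $J$ be the active set at $x^*$, and let a hat denote restriction to $J$. For large $k$, Lemma 3.7 gives $p_k=\tilde p_k$, and $\pi_k$ vanishes outside $J$. Then $\pi_k\to\lambda^*$ by **A4**, so $\hat\pi_k>0$ for large $k$ by **A6**. Now (2.11) becomes

$$
\begin{pmatrix}H_k&\hat A_k^T\\ \hat A_k&0\end{pmatrix}\begin{pmatrix}p_k\\ \hat\lambda^*-\hat\pi_k\end{pmatrix}=-G(x_k,\hat\lambda^*)=O(\|x_k-x^*\|),
$$

with $G$ as in Lemma 3.8. By **HC** and **A4**, these matrices have bounded inverses for large $k$. Thus $0<\|p_k\|\le M\|x_k-x^*\|$ for some constant $M$, and

$$
\|x_{k+1}-x^*\|\ge(1-M\alpha_k)\|x_k-x^*\| .
$$

If $\sum\alpha_k$ were finite, a tail of the product $\prod(1-M\alpha_k)$ would be positive, contradicting $x_k\to x^*$.

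Finally, if $\|\mu_k-\lambda^*\|\le\epsilon$ for $k\ge K$, then Step 5 and induction give

$$
\|\lambda_{k+1}-\lambda^*\|\le\epsilon+\|\lambda_K-\lambda^*\|\prod_{i=K}^k(1-\alpha_i).
$$

The product tends to zero, and $\epsilon>0$ is arbitrary. ∎

## 4. Two examples

In both examples $n=m=1$, $H_k=1$, $\beta_c=\beta_p=\beta_\mu=1$ and $\sigma=\frac14$. Every QP is solved exactly. Assumptions **A1**–**A7** hold, as do **MC1**, **HC** and the condition $\mu_k^T(c_k+A_kp_k)=0$ (MC2 of [MP93]). Each example violates exactly one of **T1** and **T2**.

### Cycling with a zero penalty parameter

Let $F(x)=2x^2$ and $c(x)=x^2+3$. Conditions (3.1) force $\nu_i\to0$ and then $y_i\to0$, so there is no stationary point at infinity. The only stationary point is $x^*=0$. There the constraint is inactive and $F''=4$.

Take $x_0=1$, $\rho_{-1}=0$, $\lambda_0=\mu_k=1$ and $u_0=0$. At $x=\pm1$ the QP has solution $p=\mp2$ and multiplier $\pi=1$. We have $s=4$, $r=0$, $q=-4$ and $\omega=-6$, so $\rho$ remains zero. The linesearch function is

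$$
\phi(\alpha)=2-8\alpha+4\alpha^2,
$$

and the unit step is accepted. Hence $x_k=(-1)^k$.

Each reset of the slack variable raises the merit function from $-2$ back to $2$, so **T1** fails. Property **T2** holds vacuously.

### Divergence with an unbounded Jacobian

Let $t_k=1/(k+1)$, $x_0=0$ and $x_{k+1}=x_k+t_k$, so that $x_k\to\infty$. Choose smooth functions with $F(x)=x^2$ and $c(x)=-2-x$ for $x\le-1$. For $x\ge-1$ require $F\ge0$, $c\le-\frac12$ and

$$
F(x_k)=\sum_{i\ge k}t_i^2,\qquad F'(x_k)=\frac1{t_k}-t_k,\qquad c(x_k)=-1,\qquad c'(x_k)=\frac1{t_k}.
$$

The points $x_k$ have no finite limit point, and both inequalities are strict at them. Such functions can therefore be built from local affine pieces by a partition of unity.

Conditions (3.1) force $y_i\le-1$ for large $i$, and then $(y_i,\nu_i)\to(-2,4)$. So there is no stationary point at infinity. The only stationary point is the nondegenerate KKT point $x^*=-2$.

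Take $\rho_{-1}=1$ and $\lambda_0=\mu_k=0$. At $x_k$ the point $u_0=t_k$ satisfies (2.9) and solves the QP, with $\pi=1$. We have $s=q=0$, $r=-1$ and $\omega=1-\frac12t_k^2$, so $\rho$ remains equal to one. Moreover,

$$
\phi_k(1)-\phi_k(0)=\phi_k'(0)=-t_k^2 .
$$

The unit step is accepted, and the algorithm generates the divergent sequence $\{x_k\}$.

Here **T1** holds because $\rho>0$. However, $p_k\to0$ while $c_k^-=1$, so **T2** fails.
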